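# An exact criterion for the uniform strong law of L-estimators of expected order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat\mu_{j:m}$ be the plug-in estimator of the expected order statistic $\mu_{j:m}$, computed from $n$ observations. Lando and Benjrada (2025) proved that it is strongly consistent for fixed $j$ and $m$ under regularly varying tails. We give a necessary and sufficient condition for strong consistency to hold simultaneously for all sizes $m\le M_n$ and all ranks, apart from a prescribed number at either end. No regularity of the distribution is required, and $M_n$ may be as large as $n/(\log\log n)^{1+\delta}$. The condition is the convergence of an explicit series. For regularly varying tails, it shows that the critical size is $n/(\log n)^\theta$, with an explicit exponent $\theta$. As an application, we obtain tests for convex-ordered families that are consistent without any assumption on the tails of the unknown distribution.

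## 1. Introduction

Expected order statistics describe the shape of a cumulative distribution function (CDF) $F$, and many of them remain finite when the mean does not. Lando and Benjrada (2025) used this fact to test whether $G^{-1}\circ F$ is convex or concave, for a known CDF $G$. Their tests rely on the L-estimator $\hat\mu_{j:m}$ of the expected $j$-th smallest of $m$ observations. Their Theorem 1 is a strong law for this estimator under regularly varying tails, with $j$ and $m$ fixed. However, their simulations favour values of $m$ that grow with the sample size $n$, and they suggest choosing the ranks from an estimated tail index. Both choices call for a strong law that is uniform in $j$ and $m$.

Strong laws for L-statistics go back to Wellner (1977) and van Zwet (1980); see also Zähle (2013). Mason (1982a) and Norvaiša (1994) gave necessary as well as sufficient conditions for certain classes of weights. In particular, the sharp moment condition for a fixed pair $(j,m)$ is essentially due to Mason (1982a), on whose results the proof of Lando and Benjrada rests. When $m$ grows, the weights concentrate, possibly at an endpoint, and the target $\mu_{j:m}$ may diverge. The problem is then closer to that of sums of extreme values (Mason, 1982b; Einmahl et al., 1988). The closest result we know for growing $m$ is by Lando and Tedesco (2026). Assuming a finite mean, they prove that the uniform distribution on $\hat\mu_{1:m},\dots,\hat\mu_{m:m}$ converges a.s. to $F$ in Wasserstein distance. This controls the error on average over the ranks, but not each estimator.

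We determine exactly when the largest relative error tends to zero a.s. The criterion applies to every distribution for which the targets are finite. It contains the theorem of Lando and Benjrada as a special case with constant $M_n$. For growing $M_n$, it depends jointly on the tails and on $M_n$, and in general it cannot be reduced to a condition on the sample extremes.

Section 2 fixes the notation and recalls the earlier theorem. Section 3 contains the criterion and its consequences. Section 4 treats the tests, and Section 5 gives examples. All proofs of the stated results are in Appendix A.

## 2. Preliminaries

### 2.1. Notations

Monotonicity is meant in the weak sense, and $x_\pm=\max(\pm x,0)$. We write $a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$. Let $X,X_1,X_2,\dots$ be independent with CDF $F$, let $\bar F=1-F$, and let $\mathbb F_n$ be the empirical CDF. We put $\mu_{j:m}=\mathbb EX_{j:m}$ and
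$$\hat\mu_{j:m}=\sum_{i=1}^nX_{i:n}\big(F_{B_{j:m}}(\tfrac in)-F_{B_{j:m}}(\tfrac{i-1}n)\big),$$
where $F_{B_{j:m}}$ is the beta CDF with parameters $j$ and $m-j+1$. Thus $\hat\mu_{j:m}$ is the expected $j$-th smallest of $m$ independent draws from $\mathbb F_n$.

### 2.2. The strong law for fixed rank and size

Write $F\in\mathcal D^+(\Phi_\alpha)$ if $\bar F$ is regularly varying with index $-\alpha<0$, and $F\in\mathcal D^-(\Phi_\beta)$ if $F(-x)$ is regularly varying with index $-\beta<0$.

Theorem 1 of Lando and Benjrada (2025), together with the finite-mean case, gives $\hat\mu_{j:m}\to_{a.s.}\mu_{j:m}$ for fixed $j$ and $m$ when both of the following hold:

- $\mathbb EX_+<\infty$, or $F\in\mathcal D^+(\Phi_\alpha)$ and $j<m+1-1/\alpha$;
- $\mathbb EX_-<\infty$, or $F\in\mathcal D^-(\Phi_\beta)$ and $j>1/\beta$.

## 3. Estimating the expected order statistics uniformly

Fix integers $r,s\ge1$. We consider the ranks $s\le j\le m+1-r$, so $r=s=1$ means that no rank is discarded. The corresponding order statistics are all integrable if and only if
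$$\mathbb E|X_{s:r+s-1}|<\infty.\tag{F}$$
Let $M_n\ge r+s-1$ be real numbers and put $\kappa_n=n/M_n$. We assume that, for some $\delta>0$ and from some index onwards,
$$M_n\text{ and }\kappa_n\text{ are increasing},\qquad\kappa_n\ge(\log\log n)^{1+\delta}.\tag{M}$$
Since $\mu_{j:m}$ may be unbounded in $m$, we measure the error by
$$d_n(j,m)=\frac{|\hat\mu_{j:m}-\mu_{j:m}|}{1+|\mu_{j:m}|},\qquad\Delta_n=\max\{d_n(j,m):m\le M_n,\ s\le j\le m+1-r\}.$$
For the right tail, define
$$b_n^+=\kappa_n^r+\int_0^\infty\min\{n\bar F(x),\kappa_n\}^r\,dx,\qquad R_n^+(\epsilon)=\sum_{k=1}^\infty\min\Big\{\frac nk\,\bar F\Big(\frac{\epsilon b_n^+}{k^r}\Big),\frac1e\Big\}^k,$$
and consider the condition
$$\sum_n\frac{R_n^+(\epsilon)}n<\infty\quad\text{for every }\epsilon>0.\tag{C+}$$
Condition (C−) is obtained by replacing $(X,r)$ with $(-X,s)$.

**Theorem 1.** *Under (F) and (M), the following statements are equivalent.*

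1. $\Delta_n\to_{a.s.}0$.
2. *With $m_n=\lfloor M_n\rfloor$, both $d_n(s,m_n)$ and $d_n(m_n+1-r,m_n)$ tend to $0$ a.s.*
3. *Conditions (C+) and (C−) hold.*

Part 1 covers any data-dependent choice of $(j,m)$ in the stated range. To interpret the series, note that for $k\le\kappa_n$ the $k$ largest observations have total weight of order $(k/\kappa_n)^r$ in $\hat\mu_{m_n+1-r:m_n}$. Hence $k$ observations above $\epsilon b_n^+/k^r$ can produce a relative error of order $\epsilon$, and the $k$-th term of $R_n^+(\epsilon)$ accounts for such a group.

Section 5 shows that the terms with $k\ge2$ cannot be omitted in general. They can be omitted if either the tail or the sequence $M_n$ is sufficiently regular.

**Proposition 1.** *Assume (F) and (M). Condition (C+) holds if $X$ is bounded above. It is equivalent to $\sum_n\bar F(b_n^+)<\infty$ in each of the following cases:*

1. *$\bar F(x)\le C\bar F(2x)$ for some $C$ and all $x>0$;*
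2. $\liminf_n\kappa_{2n}/\kappa_n>1$.

*The symmetric statements hold for (C−).*

This gives a simple condition in terms of moments.

**Corollary 1.** *Let $0<\theta\le1$ and $M_n=(r+s-1)n^{1-\theta}$. If $\mathbb EX_+^{1/(\theta r)}+\mathbb EX_-^{1/(\theta s)}<\infty$, then (F) holds and $\Delta_n\to_{a.s.}0$. For $\theta=1$, the converse is also true.*

Taking $\theta=1$, $s=j$ and $r=m+1-j$ recovers Mason's condition for a fixed pair. It also recovers the theorem in Section 2.2, because a tail of index $\alpha$ has all moments of order less than $\alpha$. For regularly varying tails, the strong law in fact extends much further.

**Corollary 2.** *Let $F\in\mathcal D^+(\Phi_\alpha)$ with $r\alpha>1$. Suppose that $F\in\mathcal D^-(\Phi_\beta)$ with $s\beta>1$, or that $X$ is bounded below, in which case put $\beta=\infty$. Let $\zeta=\min(r\alpha,s\beta)-1$.*

1. *For $M_n=n/(\log n)^\theta$, the convergence $\Delta_n\to_{a.s.}0$ holds if $\theta>1/\zeta$ and fails if $\theta<1/\zeta$. It also fails for $M_n=cn$, for every $c>0$.*
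2. *Suppose also that, as $x\to\infty$, $\bar F(x)\asymp x^{-\alpha}$ and, if $\beta<\infty$, $F(-x)\asymp x^{-\beta}$. Then, under (M),*
$$\Delta_n\to_{a.s.}0\iff\sum_n\frac1n\Big(\frac{M_n}n\Big)^{\zeta}<\infty.$$

## 4. Tests for convex-ordered families

Let $G$ be continuous, and strictly increasing on $\{x:0<G(x)<1\}$. The null hypothesis is that $F$ belongs to the location-scale family of $G$. The alternatives $\mathcal H^G_{1+}$ and $\mathcal H^G_{1-}$ state that $G^{-1}\circ F$ is convex or concave, respectively, and not affine.

Put $\pi^G_{j:m}=G(\mu_{j:m}(G))$, and let $\widetilde{\mathbb F}_n$ interpolate the points $(X_{i:n},i/n)$ linearly. Let $\mathcal M_n$ be deterministic sets of integers in $[r+s-1,M_n]$, all containing some fixed $m_0$. For $1\le p<\infty$, define
$$T_n^\pm=\max_{m\in\mathcal M_n}\bigg(\frac1{m+2-r-s}\sum_{j=s}^{m+1-r}\big(\pi^G_{j:m}-\widetilde{\mathbb F}_n(\hat\mu_{j:m})\big)_\pm^p\bigg)^{1/p}.$$
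Given a level $\alpha_0\in(0,1)$, we reject when $T_n^\pm$ exceeds its $(1-\alpha_0)$-quantile $c_n^\pm$ under $G$.

For $\mathcal M_n=\{m_0\}$, these are the constrained tests of Lando and Benjrada. Their consistency result requires tail conditions on both $G$ and the unknown $F$. The next result removes the conditions on $F$, and it allows all sizes up to $M_n$ to be used at once.

**Proposition 2.** *Assume (M), and let $G$ satisfy (F), (C+) and (C−). Then $P(T_n^\pm>c_n^\pm)\to1$ for every continuous $F$ satisfying $\mathcal H^G_{1\pm}$.*

## 5. Examples

**Cauchy distribution.** Take $r=s=2$, so that $\zeta=1$. By Corollary 2, the estimators with $2\le j\le m-1$ and $m\le n/(\log n)^\theta$ satisfy the uniform strong law if and only if $\theta>1$.

**Exponential distribution.** Take $r=s=1$ and $\kappa_n=(\log\log n)^{1+\delta}$. For large $n$, we have $b_n^+=\kappa_n(2+\log M_n)\ge\frac12\kappa_n\log n$. Splitting the sum at $k=\epsilon\kappa_n/4$ gives $R_n^+(\epsilon)\le2/n+2e^{-\epsilon\kappa_n/4}$. Hence the uniform law holds in the whole range (M).

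**Theorem 1 is false for $\delta=0$.** If $F$ is uniform on $[0,1]$, then $\Delta_n\le\sup|\mathbb F_n^{-1}-F^{-1}|\to_{a.s.}0$ for every $M_n$. Take $\kappa_n=\log\log n$ and note that $b_n^+\le2\kappa_n^r$. For large $n$, the term $k=\lceil\kappa_n/2\rceil$ gives $R_n^+(2^{-r-2})\ge e^{-1}(\log n)^{-1/2}$. Thus (C+) fails.

**The terms with $k\ge2$ are needed.** Take $r=s=1$ and $\kappa_n=\log n$. Let $x_0=1$ and, for $i\ge1$,
$$n_i=2^{8^i},\qquad k_i=3+\lfloor\sqrt{\log i}\rfloor,\qquad x_i=x_{i-1}\frac{\log n_i}{k_i}.$$
Let $P(X=x_i)=1/n_i$ for $i\ge1$, with the remaining mass at $0$. The mean is finite.

For $n\ge\sqrt{n_i}=n_{i-1}^4$ and large $i$, we have $b_n^+\ge x_{i-1}\log n\ge k_ix_i/2$. Hence, for every $\epsilon>0$,
$$\sum_n\bar F(\epsilon b_n^+)=\sum_i\frac{\#\{n:\epsilon b_n^+<x_i\}}{n_i}\le C+\sum_in_i^{-1/2}<\infty.$$
On the other hand, for large $i$,
$$b_{n_i}^+\le(1+x_{i-1})\log n_i+n_i\,\mathbb E[X;X\ge x_i]\le3k_ix_i.$$
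Therefore $R_{n_i}^+(1/4)\ge k_i^{-k_i}$, which is not summable. By Lemma 3 and (2) below, (C+) fails, and so does the uniform strong law.

## Appendix A. Proofs

The letter $C$ denotes constants that do not depend on $n$, $m$ or the rank.

We may assume that $X_i=\xi(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$, and $\xi(u)=\sup\{x:\bar F(x)\ge u\}$ is decreasing. Let $\Gamma_n$ be the empirical CDF of $U_1,\dots,U_n$. Put $W=1+X_+$ and $Y=W^{1/r}$, and define $W_i$ and $Y_i$ in the same way.

Let $\lambda$ be the image of Lebesgue measure on $(0,\infty)$ under $x\mapsto P(W>x)$, restricted to $(0,1]$. Then $Q(u):=\lambda([u,1])\ge1$ and $W_i=Q(U_i)$.

For $1\le\rho\le m$, let $V(u)=V_{\rho,m}(u)=P(\mathrm{Bin}(m,u)\ge\rho)$. By Fubini's theorem, the expected $\rho$-th largest of $m$ copies of $W$ and its plug-in estimator are
$$\nu_{\rho,m}=\int V\,d\lambda,\qquad\hat\nu_{\rho,m}=\int V\circ\Gamma_n\,d\lambda.$$
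If $\nu^-$ and $\hat\nu^-$ denote the same quantities for $-X$, then
$$\mu_{j:m}=\nu_{m+1-j,m}-\nu^-_{j,m},\qquad\hat\mu_{j:m}=\hat\nu_{m+1-j,m}-\hat\nu^-_{j,m}.\tag{1}$$

**Lemma 1.** *Let $u_0=\rho/m$.*

*(a) $V(u)/u^\rho$ is decreasing, and $\frac12\min(1,u/u_0)^\rho\le V(u)\le\min(1,eu/u_0)^\rho$.*

*(b) If $u,h\ge0$ and $u+h\le1/(2m)$, then $V(u+h)-V(u)\ge\frac12(h/u_0)^\rho$.*

*(c) For $q\ge2$ and $0<u<1$, $V'(u)\le C_q\dfrac{1+\sqrt{mu}}{u(1-u)}V(u)^{1-1/q}$.*

*Proof.* We have $V(u)=\rho\binom m\rho\int_0^uw^{\rho-1}(1-w)^{m-\rho}dw$ and $u_0^{-\rho}\le\binom m\rho\le(e/u_0)^\rho$. These give the monotonicity and the upper bound in (a). They also give (b), since $(1-w)^{m-\rho}\ge1/2$ for $w\le1/(2m)$. If the mean of a binomial law is an integer, it is a median (Kaas and Buhrman, 1980). Hence $V(u_0)\ge1/2$, and the lower bound in (a) follows.

For (c), let $S\sim\mathrm{Bin}(m,u)$. Differentiation gives $u(1-u)V'(u)=\mathbb E[(S-mu)\mathbf 1(S\ge\rho)]$. Now apply Hölder's inequality and the bound $\mathbb E|S-mu|^q\le C_q((mu)^{q/2}+mu)$ of Rosenthal (1970). ∎

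Put $H(t)=\int\min(u,t)^r\lambda(du)$. By Lemma 1(a), condition (F) implies that $H$ is finite, and hence that $\nu_{\rho,m}<\infty$ for all $\rho\ge r$. Let $B_n=(b_n^+)^{1/r}$, so that
$$B_n^r=\int\min(nu,\kappa_n)^r\lambda(du)=n^rH(1/M_n).$$
For large $n$, $B_n$ is increasing, $B_n/n$ is decreasing, and $B_n\ge\kappa_n$. By (M), the series $\sum_ne^{-c\kappa_n}/n$ and $\sum_l\exp(-c\kappa_{2^l})$ converge for every $c>0$.

The next lemma is a maximal form of the standard ratio inequalities; compare Wellner (1978).

**Lemma 2.** *Let $t,\eta\in(0,1]$. With probability at least $1-8e^{-Nt\eta^2/4}$, we have $|\Gamma_n(u)/u-1|\le2\eta$ for all $u\in[t,1]$ and all $N/2\le n\le N$.*

*Proof.* Let $\Lambda_n(u)=n\Gamma_n(u)/u-n$ and $\vartheta=\pm t\eta/2$. The sequence $\sup_{u\ge t}e^{\vartheta\Lambda_n(u)}$ is a submartingale in $n$, and $\Lambda_N(u)$ is a martingale as $u$ decreases. Doob's maximal inequality in $n$ and his $L^2$ inequality in $u$ give
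$$P\Big(\max_{n\le N}\sup_{u\ge t}\vartheta\Lambda_n(u)>|\vartheta|\eta N\Big)\le4e^{-Nt\eta^2/2}\,\mathbb Ee^{\vartheta\Lambda_N(t)}\le4e^{-Nt\eta^2/4}.$$
The last step uses $e^x-1-x\le x^2$ for $|x|\le1/2$. Add the bounds for the two signs. ∎

Define
$$z_{n,k}(\epsilon)=\min\Big\{\frac nkP\Big(Y>\frac{\epsilon B_n}k\Big),\frac1e\Big\},\qquad\widetilde R_n(\epsilon)=\sum_{k\ge1}z_{n,k}(\epsilon)^k.$$

**Lemma 3.** *Condition (C+) holds if and only if $\sum_l\widetilde R_{2^l}(\epsilon)<\infty$ for every $\epsilon>0$. In that case, $R_n^+(\epsilon)\to0$ for every $\epsilon>0$.*

*Proof.* We have $\bar F(x)\le P(W>x)$ for all $x$, and $P(W>x)\le\bar F(x/2)$ for $x\ge2$. Since $B_n\ge\kappa_n$,
$$R_n^+(\epsilon^r)\le\widetilde R_n(\epsilon)\le R_n^+(\epsilon^r/2)+2e^{-\epsilon\kappa_n/2}.\tag{2}$$
Let $n$ be large and $n/2\le n'\le2n$, so that $B_{n'}\ge B_n/2$. Then $z_{n',1}(\epsilon)\le2z_{n,1}(\epsilon/6)$, and $z_{n',k}(\epsilon)\le z_{n,\lfloor k/2\rfloor}(\epsilon/6)$ for $k\ge2$. Hence $\widetilde R_{n'}(\epsilon)\le4\widetilde R_n(\epsilon/6)$. Both assertions follow by comparing terms within dyadic blocks. ∎

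The proof of sufficiency separates the largest observations from the rest, at a cut-off determined by the series itself. Their contribution is bounded through an $L^r$ norm of the empirical CDF, in the spirit of Norvaiša (1994). For necessity, we insert a group of large observations into the sample and bound the resulting likelihood ratio.

### Proof of Theorem 1: part 3 implies part 1

**Step 1: the largest observations.** Fix $0<\epsilon\le8^{-4}$. For $N=2^l$ with $l$ large, put
$$L=L_l=\big\lfloor-\log\big(\widetilde R_N(\epsilon)+l^{-2}\big)\big\rfloor,\qquad y=\frac{\epsilon B_N}L,\qquad a=\frac L{\sqrt\epsilon\,N}.$$
By Lemma 3, $\sum_le^{-L_l}<\infty$, so $L\to\infty$. Also $L\le2\log l$. Hence (M) gives $1/n\le a\le1/M_n$ for $N/2<n\le N$ and large $l$.

If $1\le k\le L$, then $z_{N,k}(\epsilon)<e^{-L/k}\le1/e$. Therefore
$$NP(Y>\epsilon B_N/k)\le ke^{-L/k}.\tag{3}$$
Let $Z=Y\mathbf 1(y<Y\le Ly)$. We claim that
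$$NP(Z>xy)\le Le^{-x/2}\qquad(x\ge0).$$
For $1\le x\le L$, apply (3) with $k=\lceil L/x\rceil\le2L/x$. For $x<1$ the probability is the same as for $x=1$, and for $x>L$ it is zero.

Integrating this bound gives $N\mathbb EZ\le2Ly$ and $N\mathbb E(e^{Z/(4y)}-1)\le L$. By the exponential Markov inequality, $P(\sum_{i\le N}Z_i>8Ly)\le e^{-L}$. By (3), $P(\max_{i\le N}Y_i>Ly)\le e^{-L}$. The Borel–Cantelli lemma shows that, a.s. for large $l$,
$$\sum_{i\le N}Y_i\mathbf 1(Y_i>y)\le8\epsilon B_N.\tag{4}$$
Since $B_{2^iN}\le2^iB_N$, inequality (3) with $k=1$ also gives
$$N\mathbb E[Y;Y>\epsilon B_N]\le2\epsilon B_N\sum_{i\ge0}2^iNP(Y>\epsilon B_{2^iN})\le2\epsilon B_N\sum_{i\ge0}e^{-L_{l+i}}.$$
Hence, for large $l$,
$$N\mathbb E[Y;Y>y]\le3\epsilon B_N.\tag{5}$$
Next, apply Lemma 2 with $t=a$ and $\eta=2\epsilon^{1/4}$. The exceptional probability is at most $8e^{-L}$. So, a.s. for large $l$ and all $N/2<n\le N$,
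$$|\Gamma_n(u)/u-1|\le4\epsilon^{1/4}\le\tfrac12\qquad(a\le u\le1).\tag{6}$$

Write $\lambda=\lambda_1+\lambda_2$, where $\lambda_1([u,1])=\min(Q(u),y^r)$ and $\lambda_2([u,1])=(Q(u)-y^r)_+$. The total mass of $\lambda_1$ is at most $y^r$, and $\Gamma_n\le2a$ on $(0,a)$. The $L^r(\lambda_2)$ norm of $\mathbf 1_{[U_i,1]}$ is at most $Y_i\mathbf 1(Y_i>y)$. By Minkowski's inequality, the $L^r(\lambda_2)$ norms of $n\Gamma_n(u)$ and of its expectation $nu$ are bounded by the right sides of (4) and (5), respectively. Thus
$$n^r\int_{(0,a)}(\Gamma_n(u)^r+u^r)\,\lambda(du)\le(2^r+1)(Nay)^r+(8^r+3^r)(\epsilon B_N)^r.$$
Now $Nay=\sqrt\epsilon B_N$ and $B_N\le2B_n$. We conclude that, a.s. for large $n$,
$$\int_{(0,a)}(\Gamma_n(u)^r+u^r)\,\lambda(du)\le C_0\sqrt\epsilon\,H(1/M_n),\tag{7}$$
where $C_0$ depends only on $r$. From now on, $\epsilon$ is small enough that $C_0\sqrt\epsilon\le1/2$.

**Step 2: bounded $\rho$.** Fix an integer $K\ge r$. Let $r\le\rho\le K$ and $\rho\le m\le M_n$, and write $u_0=\rho/m\ge1/M_n$. By Lemma 1(a) and (7),
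$$\nu_{\rho,m}\ge\tfrac12u_0^{-\rho}\int_{[a,1]}\min(u,1/M_n)^\rho\lambda(du)\ge\tfrac14u_0^{-\rho}a^{\rho-r}H(1/M_n).$$
The same two results give
$$\int_{(0,a)}(V\circ\Gamma_n+V)\,d\lambda\le(e/u_0)^\rho(2a)^{\rho-r}C_0\sqrt\epsilon\,H(1/M_n)\le4(2e)^KC_0\sqrt\epsilon\,\nu_{\rho,m}.$$
On $[a,1]$, the ratio $V(\Gamma_n(u))/V(u)$ lies between $(1-4\epsilon^{1/4})^K$ and $(1+4\epsilon^{1/4})^K$. This follows from (6), since $V$ increases and $V(u)/u^\rho$ decreases.

Letting $\epsilon\downarrow0$ along a sequence, we obtain $\hat\nu_{\rho,m}/\nu_{\rho,m}\to1$ a.s., uniformly in $r\le\rho\le K$ and $\rho\le m\le M_n$.

**Step 3: large $\rho$.** Fix one value of $\epsilon$ as above. By (7), there is a deterministic $n_0$ such that, for $n\ge n_0$,
$$H(1/M_n)\le\tfrac12H(1/M_n)+M_n^{-r}Q(1/n).$$
We take $n_0$ so large that (M) holds and $\kappa_n\ge1$ for $n\ge n_0$. Then $H(1/n)\le2(\kappa_n/n)^rQ(1/n)$ for these $n$.

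For $1/n\le u\le1/n_0$, use this bound at the index $\lfloor1/u\rfloor$. Since $\kappa_n$ increases, we get $H(u)\le C(\kappa_nu)^rQ(u)$. The same holds for $u>1/n_0$, because $Q\ge1$. With $u_0=\rho/m$, Lemma 1(a) gives $Q(u_0)\le2\nu_{\rho,m}$. Hence
$$u_0^{-r}H(u_0)\le C\kappa_n^r\,\nu_{\rho,m}\qquad(r\le\rho\le m\le M_n).\tag{8}$$

Define $\gamma\in(0,1/3)$ by $1-3\gamma=1/(1+\delta)$, so that $\log\log n\le\kappa_n^{1-3\gamma}$. Put $t_n=\kappa_n^{1-\gamma}/n$. Then $nt_n/\log\log n\to\infty$, and $a\le t_n\le1/M_n$ for large $n$.

Apply Lemma 2 with $N=2^l$ and $\eta=4\sqrt{\log l/(Nt)}$, for each $t=2^{-i}\le1$ with $Nt\ge16\log l$. The total exceptional probability is at most $8(l+1)l^{-4}$. We obtain the familiar bound (compare Csáki, 1977) that, a.s. for large $n$,
$$|\Gamma_n(u)-u|\le C\sqrt{\frac{u\log\log n}n}\le C\kappa_n^{-\gamma}u\qquad(t_n\le u\le1).\tag{9}$$

Choose an integer $K>r+r/\gamma$, and put $q=4r/\gamma$. Let $K<\rho\le m\le M_n$, write $\nu=\nu_{\rho,m}$, and fix $\tau\in(0,1)$. We bound $\int|V\circ\Gamma_n-V|\,d\lambda$ on three intervals.

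*The interval $(0,t_n)$.* Here $u$ and $\Gamma_n(u)$ are at most $2t_n$, and $2et_n/u_0\le2e\kappa_n^{-\gamma}\le1$ for large $n$. By (6) and (7),
$$\int_{(0,t_n)}(\Gamma_n(u)^r+u^r)\,\lambda(du)\le CH(1/M_n)\le CH(u_0).$$
By Lemma 1(a) and (8), the contribution of this interval is at most
$$C\kappa_n^{-\gamma(K-r)}u_0^{-r}H(u_0)\le C\kappa_n^{r-\gamma(K-r)}\nu,$$
and the last exponent is negative.

*The interval $I=[t_n,1-\tau]$.* Call its contribution $J$, which is finite, and put $V_*=\max(V\circ\Gamma_n,V)$. By (9), for large $n$, every point between $u$ and $\Gamma_n(u)$ lies in $[u/2,2u]$ and is at most $1-\tau/2$. Lemma 1(c) and (9) give, with $C$ depending on $\tau$,
$$|V(\Gamma_n(u))-V(u)|\le C\bigg(\sqrt{\frac{\log\log n}{nt_n}}+\sqrt{\frac{\log\log n}{\kappa_n}}\bigg)V_*(u)^{1-1/q}\le C\kappa_n^{-\gamma}V_*(u)^{1-1/q}.$$
Since $\rho\ge2r$, we have $V_*(u)^{1/2}\le(2e)^r\min(1,u/u_0)^r$. Thus $\int_IV_*^{1/2}d\lambda\le C\kappa_n^r\nu$ by (8). Also, $\int_IV_*\,d\lambda\le\nu+J$. Hölder's inequality, applied to $V_*^{1-1/q}=V_*^{1-2/q}(V_*^{1/2})^{2/q}$, yields
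$$J\le C\kappa_n^{-\gamma}(\nu+J)^{1-2/q}(\kappa_n^r\nu)^{2/q}\le C\kappa_n^{-\gamma/2}(\nu+J).$$
Hence $J/\nu\to0$ uniformly.

*The interval $(1-\tau,1]$.* The integrand is at most $1$ and vanishes at $u=1$. Since $\nu\ge1$, the contribution is at most $\lambda((1-\tau,1))\,\nu$, and $\lambda((1-\tau,1))\to0$ as $\tau\downarrow0$.

Together with Step 2, this proves that $\hat\nu_{\rho,m}/\nu_{\rho,m}\to1$ a.s., uniformly in $r\le\rho\le m\le M_n$.

**Step 4: both tails.** By (C−), the same conclusion holds for $\hat\nu^-_{j,m}/\nu^-_{j,m}$ with $s\le j\le m\le M_n$.

Let $\rho=m+1-j$. At least one of $\rho$ and $j$ is at least $m/2$. If $\rho\ge m/2$, then $\nu_{\rho,m}\le(2e)^rH(1)$ by Lemma 1(a). If $j\ge m/2$, then $\nu^-_{j,m}$ is bounded in the same way. Therefore
$$\nu_{\rho,m}+\nu^-_{j,m}=|\mu_{j:m}|+2\min(\nu_{\rho,m},\nu^-_{j,m})\le|\mu_{j:m}|+C,$$
and (1) gives $\Delta_n\to_{a.s.}0$. ∎

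### Proof of Theorem 1: the remaining implications

Part 1 clearly implies part 2. Assume part 2. We prove (C+), since (C−) then follows by symmetry. Fix $\epsilon\in(0,1)$ and define
$$g=\frac2\epsilon,\qquad\vartheta=\frac1{2\log(10eg)},\qquad\eta=\frac1{12}\Big(\frac{\vartheta\epsilon}{4r}\Big)^r.$$
For $N=2^l$, put $m=\lfloor M_N\rfloor\ge M_N/2$, $j=m+1-r$, and $A=(M_NB_N/N)^r\ge1$.

Lemma 1(a) gives $\nu_{r,m}\le e^rA$. Moreover, $\nu^-_{j,m}\le\nu^-_{s,r+s-1}$, because the $r$-th largest of $m$ observations increases with $m$. Hence $1+|\mu_{j:m}|\le CA$. Computing the estimator from $N$ observations, we get
$$D_l:=(\hat\mu_{j:m}-\mu_{j:m})/A\to_{a.s.}0.$$
Let $P_l=P(|D_l|>\eta\mid U_1,\dots,U_{N/2})$. Lévy's conditional Borel–Cantelli lemma gives $\sum_lP_l<\infty$ a.s.

By Lemma 2, a.s. for large $l$, at most $\kappa_N/32$ of $U_1,\dots,U_{N/2}$ lie in $(0,1/(32M_N)]$. We condition on values of $U_1,\dots,U_{N/2}$ for which this holds and $P_l\le1/4$.

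Take $1\le k\le\kappa_N/(32g)$ with $z:=z_{N,k}(\epsilon)>0$. Put
$$u=P(Y>\epsilon B_N/k),\qquad v=gk/N\le1/(32M_N).$$
Then $Q(u)\ge(\epsilon B_N/k)^r$. Also $v^rQ(v)\le H(1/M_N)=(B_N/N)^r$, so $Q(v)\le\frac12(\epsilon B_N/k)^r$. Thus $u<v$ and
$$\lambda([u,v))\ge\tfrac12(\epsilon B_N/k)^r.\tag{10}$$

Let $h=\lceil\vartheta k\rceil\le k$. Independently of the sample, choose a uniformly random subset $\mathcal I$ of $\{N/2+1,\dots,N\}$ with $h$ elements. Set $U_i'=uU_i$ for $i\in\mathcal I$, and $U_i'=U_i$ otherwise. Primes will refer to this modified sample. Consider the three events:

- $|D_l|\le\eta$;
- at most $4gk$ indices $N/2<i\le N$ have $U_i\le v$;
- at least $h/2$ indices $i\in\mathcal I$ have $U_i>v$.

The first fails with conditional probability at most $1/4$. By Markov's inequality, the others fail with probabilities at most $1/8$ and $2v\le1/16$. So their intersection $E$ has conditional probability at least $1/2$.

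On $E$, at most $5gk$ indices $N/2<i\le N$ have $U_i'\le v$. Hence $\Gamma_N'(v)\le6/(32M_N)\le1/(2m)$. Moreover, $\Gamma_N'\ge\Gamma_N+h/(2N)$ on $[u,v)$. No observation $X_i$ has decreased, so $\Gamma'_N\ge\Gamma_N$ everywhere and $\hat\nu^-_{j,m}$ has not increased. By (1), Lemma 1(b) and (10),
$$\hat\mu'_{j:m}-\hat\mu_{j:m}\ge\frac14\Big(\frac{mh}{2rN}\Big)^r\Big(\frac{\epsilon B_N}k\Big)^r\ge3\eta A.$$
Thus $D_l'>\eta$ on $E$.

Let $S$ denote the number of coordinates of a point of $(0,1)^{N/2}$ that are at most $u$. The vector $(U_i')_{N/2<i\le N}$ has density
$$\binom Sh\binom{N/2}h^{-1}u^{-h}\le\Big(\frac{2S}{Nu}\Big)^h.$$
Since $z\le Nu/k$, this density is at most $(10g/z)^h$ on $\{S\le5gk\}$. On $E$, the modified vector belongs to this set and $D_l'>\eta$. It follows that $\frac12\le(10g/z)^hP_l$. Using $z\le1/e$ and $h\le\vartheta k+1$, we get
$$z^k\le e^{h-k}z^h\le2e^{-k}(10eg)^hP_l\le20eg\,e^{-k/2}P_l.$$
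For $k>\kappa_N/(32g)$, we use $z_{N,k}(\epsilon)^k\le e^{-k}$. Summing over $k$ gives, a.s. for large $l$,
$$\widetilde R_N(\epsilon)\le CP_l+2e^{-\kappa_N/(32g)}.$$
The right side is a.s. summable in $l$, and the left side is deterministic. Lemma 3 now gives (C+). ∎

### Proof of Proposition 1

If $X$ is bounded above, then $b_n^+\ge\kappa_n^r$ shows that the terms of $R_n^+(\epsilon)$ vanish for $k\le c\kappa_n$, where $c=c(\epsilon)>0$. Hence $R_n^+(\epsilon)\le2e^{-c\kappa_n}$, and (C+) holds.

Under (C+), Lemma 3 gives $R_n^+(1)\to0$. So the first term of $R_n^+(1)$ eventually equals $n\bar F(b_n^+)$, and $\sum_n\bar F(b_n^+)<\infty$.

Conversely, let $\Sigma(t)=\sum_n\bar F(b_n^+/t)$ and assume $\Sigma(1)<\infty$. Since $\min(x,1/e)^k\le e^{1-k}x$,
$$\sum_n\frac{R_n^+(\epsilon)}n\le\sum_ke^{1-k}\,\Sigma(k^r/\epsilon).$$
It suffices to show that $\Sigma(2t)\le C(1+\Sigma(t))$, since $\Sigma$ is then finite and grows at most polynomially. In case 1 this is immediate.

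In case 2, note that
$$A_n:=b_n^+/\kappa_n^r=1+\int_0^\infty\min(M_n\bar F(x),1)^rdx$$
is eventually increasing. Hence there are integers $D$ and $n_1$ such that $b_{n'}^+\ge2b_n^+$ whenever $n\ge n_1$ and $n'\ge Dn$. Grouping the terms into blocks of length $D$ gives $\Sigma(2t)\le Dn_1+D\Sigma(t)$. ∎

### Proof of Corollary 1

Minkowski's inequality gives $(\int_0^\infty\bar F(x)^rdx)^{1/r}\le\mathbb EX_+^{1/r}$, and likewise for the left tail. So the moment condition implies (F), by Lemma 1(a).

Case 2 of Proposition 1 applies. We have $b_n^+\ge cn^{\theta r}$ for some $c>0$, and $b_n^+$ is a constant multiple of $n^r$ if $\theta=1$. Finally, $\sum_n\bar F(cn^{\theta r})<\infty$ if and only if $\mathbb EX_+^{1/(\theta r)}<\infty$. The left tail is symmetric. ∎

### Proof of Corollary 2

Condition (F) holds by Corollary 1. With $A_n$ as above, we claim that $M_n\bar F(A_n)\asymp1$. This is clear if $M_n$ is bounded. Otherwise, put $x_n=F^{-1}(1-1/M_n)$, so that $M_n\bar F(x_n)\to1$. Karamata's theorem (Bingham et al., 1989) gives $\int_x^\infty\bar F(t)^rdt\sim x\bar F(x)^r/(r\alpha-1)$. Thus $A_n\asymp x_n$, which proves the claim.

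By Potter's bounds (Bingham et al., 1989, Theorem 1.5.6),
$$n\bar F(b_n^+)\asymp\kappa_n\frac{\bar F(\kappa_n^rA_n)}{\bar F(A_n)}=\kappa_n^{1-r\alpha+o(1)}.$$
If $\bar F(x)\asymp x^{-\alpha}$, then $n\bar F(b_n^+)\asymp\kappa_n^{1-r\alpha}$. The left tail is either bounded or treated in the same way.

Theorem 1 and Proposition 1 now give part 2, and part 1 for $\theta>0$. The remaining cases follow because $\Delta_n$ increases with $M_n$. ∎

### Proof of Proposition 2

Since $G$ is a continuous CDF,
$$\sup\{|G(x')-G(x)|:|x'-x|\le\eta(1+|x|)\}\to0\quad\text{as }\eta\downarrow0.$$
Also $|\widetilde{\mathbb F}_n-\mathbb F_n|\le1/n$. Under $G$, Theorem 1 and the Glivenko–Cantelli theorem therefore give $T_n^\pm\to_{a.s.}0$. Hence $c_n^\pm\to0$.

Under $\mathcal H_{1+}^G$, write $X_i=\phi(Z_i)$ with $Z_i\sim G$, where $\phi=F^{-1}\circ G$ is strictly increasing, concave and not affine on $\{0<G<1\}$. Choose two values $0<c_1<c_2$ of the right derivative $\phi'$, and let $\psi$ be a primitive of $\min(\max(\phi',c_1),c_2)$. Then $\psi$ is strictly increasing, Lipschitz, concave and not affine. The function $\chi=\phi\circ\psi^{-1}$ is concave, because $\phi'/\psi'$ is decreasing. Stars will refer to the intermediate sample $X_i^*=\psi(Z_i)$.

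We compare the two samples by the argument of Lemma 1 in Lando and Benjrada (2025). The linear interpolant $\widetilde\chi$ of $\chi$ at the points $X_i^*$ is concave, and $\widetilde{\mathbb F}_n\circ\widetilde\chi=\widetilde{\mathbb F}_n^*$. Jensen's inequality gives $\hat\mu_{j:m}\le\widetilde\chi(\hat\mu_{j:m}^*)$. Therefore
$$\widetilde{\mathbb F}_n(\hat\mu_{j:m})\le\widetilde{\mathbb F}_n^*(\hat\mu_{j:m}^*).$$

Under $G$, the strong law holds for the fixed pair $(s,m_0)$. By Corollary 1 with $\theta=1$, this is equivalent to a moment condition, which the Lipschitz map $\psi$ preserves. Consequently,
$$\widetilde{\mathbb F}_n^*(\hat\mu^*_{s:m_0})\to_{a.s.}G\big(\psi^{-1}(\mathbb E\psi(Z_{s:m_0}))\big)<G(\mathbb EZ_{s:m_0})=\pi_{s:m_0}^G.$$
Jensen's inequality is strict here, because $\psi$ is not affine on the support of $Z_{s:m_0}$. It follows that $\liminf_nT_n^+>0$ a.s., which proves the claim. Under $\mathcal H_{1-}^G$, the functions $\phi$, $\psi$ and $\chi$ are convex, and the inequalities are reversed. ∎
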